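# Spectral resolution of degenerate latent features in power-law data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power-law latent feature model gives its $m$-th feature the variance $m^{-\alpha}$. We ask whether data can reveal that these variances are all different. For $T$ samples of $N$ observed features, let $n=NT/(N+T)$ and $m_*=\alpha\sqrt{n\log n/(8\pi^2)}$. Grouping the variances into $d$-fold multiplets is detectable with vanishing error before rank $m_*d/\sqrt{d-1}$, and is invisible to every test beyond it. The least number of distinct variances that imitates the power law in total variation is asymptotic to $\zeta(3/2)\,m_*$. We prove both statements for every $\alpha>0$ without noise, and for $0<\alpha<2$ at fixed signal-to-noise ratio.

## I. Introduction

Fleig [1] proposed a latent feature model with power-law variances as a null model for empirical covariance spectra. Each feature in that model has its own variance. Mechanisms that generate power laws often produce repeated variances instead. A balanced phylogenetic tree gives a staircase [2], and translation invariance pairs every sine mode with a cosine mode. It is therefore natural to ask how far down the hierarchy such degeneracy can be seen, and how many steps a staircase needs in order to pass for the power law.

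Several lines of work come close to this question. The bulk density and the outlier fluctuations of the model are computed in [1]. An outlier fluctuates on the relative scale $n^{-1/2}$, which matches the relative gap $\alpha/m$ at ranks of order $\sqrt n$. Forrester [3] and Johansson [4] obtained exact correlations for the smearing of an equally spaced spectrum by unitary Dyson Brownian motion. Recovery of a population spectrum by moment matching is studied in [5], and recent work gives lower bounds and optimal rates for its quantum counterpart [6, 7]. Those rates concern a distance summed over the spectrum and do not decide multiplicities. We know of no earlier threshold for detecting degeneracy inside a power-law hierarchy.

Here we find the threshold, including its constant, for every fixed multiplicity. It lies beyond the scale $\sqrt n$, because many overlapping eigenvalues jointly retain information about their latent features. The bound on multiplicities holds against arbitrary competing hierarchies, which allows us to count the distinct variances as well.

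Section II states the results. Section III derives an exact covariance formula, and Section IV uses it to bound multiplicities. Section V shows that multiplets beyond the threshold are invisible. Section VI counts the levels, and Section VII discusses limitations. The longer estimates are proved in the appendices.

## II. Model and conventions

A *hierarchy* is a finite list of positive variances $w_i$ together with a noise amplitude $\sigma\ge0$. It generates the $T\times N$ data matrix

$$\mathbf X=\sum_i\sqrt{w_i}\,u_iv_i^\top+\sigma\mathbf R, \tag{1}$$

where all entries of $u_i$, $v_i$ and $\mathbf R$ are independent standard real Gaussians. We call $i$ a *channel* and a distinct value of $w_i$ a *level*. The *multiplicity* of a channel is the number of channels at its level. The law of $\mathbf X$ is invariant under rotations on both sides, so the spectrum of $\mathbf X^\top\mathbf X$ is a sufficient statistic.

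Let $P$ be the law of the model of [1], in which $w_m=m^{-\alpha}$ for $m\le\ell$. We fix $\alpha>0$ and let $N,T,\ell$ grow with ratios bounded above and below. Define

$$n=\frac{NT}{N+T},\qquad L=\log n,\qquad m_*=\alpha\sqrt{\frac{nL}{8\pi^2}},\qquad a_d=\frac d{\sqrt{d-1}}\quad(d\ge2).$$

We assume that, for some fixed $\epsilon_\sigma>0$,

$$\sigma^2\le n^{1-\alpha/2-\epsilon_\sigma}. \tag{2}$$

At fixed signal-to-noise ratio, $\sigma^2$ is proportional to $\sum_{m\le\ell}m^{-\alpha}$, and Eq. (2) holds for every $\alpha<2$.

Tildes refer to a competing hierarchy, whose length and noise are unrestricted. We write $d_{\rm TV}$ for total variation distance and $(T)_j=T(T-1)\cdots(T-j+1)$. Positive constants $c,C$ may depend on all fixed parameters.

### A. Statement of the results

**Theorem 1.** *Fix $d\ge2$ and $0<a<b$. Divide the ranks in $[am_*,bm_*]$ into consecutive groups of $d$, leaving any remainder unchanged. Give every channel of a group the variance $\bar m^{-\alpha}$, where $\bar m$ is the mean rank of the group. The resulting law $\tilde P$ satisfies*

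$$d_{\rm TV}(P,\tilde P)\to\begin{cases}1,&a<a_d,\\0,&a>a_d.\end{cases}$$

**Theorem 2.** *Let $\tilde P$ come from any hierarchy with $d_{\rm TV}(P,\tilde P)\le1-\epsilon_0$, where $\epsilon_0>0$ is fixed. For fixed $0<a<b$, that hierarchy has $(b-a+o(1))m_*$ channels with variance in $[(bm_*)^{-\alpha},(am_*)^{-\alpha}]$. If $b<a_d$, all but $O(n^{1/2-c})$ of them have multiplicity less than $d$.*

**Theorem 3.** *Fix $0<\epsilon<1$. Let $K_\epsilon$ be the least number of levels of a hierarchy with $d_{\rm TV}(P,\tilde P)\le\epsilon$. Then*

$$K_\epsilon=(1+o(1))\,\frac{\alpha\,\zeta(3/2)}{2\sqrt2\,\pi}\sqrt{n\log n}. \tag{3}$$

### B. Origin of the scales

The following picture guides the proofs. Near rank $m$, and in units of the local spacing, sampling acts as a Gaussian symmetric perturbation of variance $t=m^2/(\alpha^2n)$. A modulation with wavenumber $s\le\pi$ retains information $e^{-ts(2\pi-s)}$ per channel. Multiplets of size $d$ have $s=2\pi/d$, and $n^{1/2+o(1)}$ channels contribute. The balance $ts(2\pi-s)=L/2$ gives $m=a_dm_*$.

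## III. Exact two-point representation

In this section $\sigma=0$. Multiplicities are the orders of the zeros of

$$D(x)=\prod_i(1+xw_i)=\sum_je_j(w)\,x^j,$$

where $e_j$ is the elementary symmetric polynomial. We estimate its coefficients by

$$\hat e_j=\frac{e_j(\mathbf X^\top\mathbf X)}{(N)_j(T)_j},\qquad j\le\min(N,T).$$

Their unbiasedness is the familiar identity for expected characteristic polynomials [8, 9]. We also need their covariance. Let $p,q\in\mathbb R^4$ be independent, with densities proportional to $(1+|p|^2)^{-T-3}$ and $(1+|q|^2)^{-N-3}$. Put $1+\omega=(1+|p|^2)(1+|q|^2)$.

**Proposition 4.** *For $j,l\le\min(N,T)$ we have $\mathbb E\hat e_j=e_j(w)$ and*

$$\mathbb E\,\hat e_j\hat e_l=\mathbb E_{p,q}\,[x^jx'^l]\prod_i\Big[1+\big(x+x'+2\sqrt{xx'}\,p\cdot q\big)w_i+xx'(1+\omega)w_i^2\Big], \tag{4}$$

*where $[x^jx'^l]$ extracts a coefficient.*

The ingredient is the second moment of Wishart minors, due to Drton, Massam and Olkin [10] for equal sizes. We include a derivation that allows unequal sizes. Related second moments and dualities appear in [11, 12].

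*Proof.* Write $u_I=\bigwedge_{i\in I}u_i$ and $w_I=\prod_{i\in I}w_i$. By Cauchy–Binet,

$$e_j(\mathbf X^\top\mathbf X)=\sum_{|I_1|=|I_2|=j}\sqrt{w_{I_1}w_{I_2}}\,\langle u_{I_1},u_{I_2}\rangle\langle v_{I_1},v_{I_2}\rangle .$$

Since $\mathbb E\langle u_{I_1},u_{I_2}\rangle=(T)_j\delta_{I_1I_2}$, the mean follows.

The second moment involves four sets $I_1,\dots,I_4$. By sign symmetry each index must lie in an even number of them. Label an index by the sets that contain it, and let $k$ indices have type 1234. The size constraints force types 13 and 24 to have a common count $r$, and types 14 and 23 a common count $r'$. Set $s=r+r'$. We average $\langle u_{I_1},u_{I_2}\rangle\langle u_{I_3},u_{I_4}\rangle$ in three steps.

- The vectors of type 1234 give their squared Gram determinant, of mean $(T)_k(T+2)_k$. They project the other vectors to dimension $T'=T-k$.
- For forms of equal degree, $\mathbb E\langle u\wedge f,u\wedge f'\rangle=(T'-\deg f)\langle f,f'\rangle$. Types 12 and 34 therefore give $(T)_j(T)_l/(T)_{k+s}^2$.
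- Expand the wedge products of the four remaining types in coordinates. The coordinates are uncorrelated, with variance $r!$ or $r'!$. A term survives only if types 13 and 24 use one coordinate set and types 14 and 23 use one disjoint from it. The surviving terms have a common sign and sum to $\pm r!\,r'!\,(T')_s$.

The result is

$$\pm(T)_j(T)_l\,\frac{(T+2)_k\,r!\,r'!}{(T)_{k+s}} .$$

The $v$-average has the same sign, so the signs cancel. Writing $p=(p_1,p_2)\in\mathbb C^2$, a beta integral identifies the fraction with $\mathbb E(1+|p|^2)^k|p_1|^{2r}|p_2|^{2r'}$.

Now expand Eq. (4) using $2p\cdot q=p_1\bar q_1+\bar p_1q_1+p_2\bar q_2+\bar p_2q_2$. Assign these four terms to types 13, 24, 14 and 23. Assign $xw_i$, $x'w_i$ and the quadratic term to types 12, 34 and 1234. Averaging over phases imposes the same constraints on the counts, and the two expansions agree term by term. ∎

As a check, $j=l=1$ gives

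$$\mathbb E\hat e_1^2=\Big(1+\frac2{NT}\Big)\Big(\sum_iw_i\Big)^2+\Big(\frac2N+\frac2T+\frac2{NT}\Big)\sum_iw_i^2,$$

which is also the result of direct Wick contraction.

## IV. The top of the hierarchy: bounded multiplicity

In this section we prove Theorem 2. At fixed $N,T$, noise is the total variation limit of $M$ extra channels of variance $\sigma^2/M$ as $M\to\infty$. Indeed, given their vectors $u_i$, the column covariance of these channels converges to $\sigma^2\mathbf I$. We may therefore treat both hierarchies as noiseless. The extra channels lie far below all levels under consideration.

### A. Comparison of the two polynomials

Substitute $x=-e^z$, with $z=\xi+iy$. The zeros of $D$ on the real $z$-axis are $\xi_i=-\log w_i$. For the power law their density is $\varrho(\xi)=e^{\xi/\alpha}/\alpha$. Put

$$I=[\alpha\log(am_*),\alpha\log(bm_*)],\qquad\Delta=\sqrt{L/n},\qquad\varrho_1=\max_I\varrho,\qquad t_1=\frac{\varrho_1^2}n=\frac{b^2L}{8\pi^2},$$

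and $g=\partial_z\log(\tilde D/D)$. Cut $I$ into cells of length $\Delta$. Appendix A deduces the following from Eq. (4).

**Proposition 5.** *Assume the hypothesis of Theorem 2.*

*(i) The interval $I$ contains $(b-a+o(1))m_*$ points $\tilde\xi_i$. Each cell contains $O(L)$ points of either hierarchy.*

*(ii) We have $|g|\le n^2$ at all points of $I+i[-1,1]$ at distance at least $1/n$ from the zeros.*

*(iii) Fix $y_0\in(0,\pi)$ and $\eta>0$ such that $V:=e^{t_1(\pi-y_0)^2}\le n^{1/2-4\eta}$. Outside at most $2n^{1/2-\eta}$ exceptional cells,*

$$\Delta\,|g(\xi\pm iy_0\varrho_1/n)|\le n^{-1/4+\eta}\sqrt V. \tag{5}$$

### B. A band-limited test function

Part (i) is the first assertion of Theorem 2. For the second we test the zeros against a Fejér kernel, a device familiar from Montgomery's work on simple zeros of the zeta function [13].

Let $b<a_d$. We can choose $s\in(2\pi/d,2\pi)$, $y_0\in(0,\pi)$ and $\eta>0$ with

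$$t_1\big[(\pi-y_0)^2+2sy_0\big]\le(\tfrac12-4\eta)L, \tag{6}$$

because at $s=2\pi/d$ and $y_0=\pi-s$ the left side equals $b^2L/(2a_d^2)$.

Let $\xi_0\in I$ be a zero of $\tilde D$ at distance more than $2L^2\Delta$ from the exceptional cells and from the ends of $I$. This excludes $O(L^3n^{1/2-\eta})$ channels. With $\varrho_0=\varrho(\xi_0)$, define

$$\phi(z)=\left(\frac{\sin[s\varrho_0(z-\xi_0)/2]}{s\varrho_0(z-\xi_0)/2}\right)^2e^{-(z-\xi_0)^2/(L\Delta)^2}.$$

Integrate $\phi g$ around a rectangle with horizontal sides at heights $\pm y_0\varrho_1/n$. By (i), we can place its vertical sides between $L^2\Delta$ and $2L^2\Delta$ from $\xi_0$, and at least $1/n$ from all zeros. By (ii) they contribute at most $n^Ce^{-L^2}$. On the horizontal sides $|\phi|\le Ce^{t_1sy_0}$, so Eqs. (5) and (6) bound their contribution by $CL^2n^{-\eta}$. Summing over the enclosed zeros,

$$\sum\phi(\tilde\xi_i)=\sum\phi(\xi_i)+o(1).$$

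The $O(L^3)$ enclosed points $\xi_i$ lie within $O(L^4\Delta^2)$ of an arithmetic progression of step $1/\varrho_0$. On the real line $|\phi'|\le C\varrho_0$, so moving them onto the progression costs $o(1)$. After dropping the Gaussian factor, Poisson summation bounds the right side by $2\pi/s+o(1)<d$.

Since $\phi\ge0$ on the real line and $\phi(\xi_0)=1$, the multiplicity of $\xi_0$ is less than $d$. This proves Theorem 2. ∎

The case $a<a_d$ of Theorem 1 follows. If the distance did not tend to one, Theorem 2 would apply along a subsequence to a range $[a,b']$ with $a<b'<\min(b,a_d)$. Almost all channels in that range have multiplicity $d$, which is a contradiction.

## V. Beyond the threshold: invisible multiplets

We now collapse each group continuously and bound the information that the data carry about the motion.

### A. Information along a path

Consider a path of hierarchies with velocity $\nu$. The score of the vectors $\sqrt{w_i}u_i$ is

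$$S_\nu=\sum_i\frac{\dot w_i}{2w_i}\big(|u_i|^2-T\big).$$

Define the seminorm $\|\nu\|=\|\mathbb E[S_\nu\mid\mathbf X]\|_2$. The derivative of $\mathbb Ef(\mathbf X)$ is $\mathbb E[fS_\nu]$. Hence the total variation distance between the ends of the path is at most $\int\|\nu\|$.

Suppose $\nu$ is supported on a block $B$ of channels. Let $\mathbf X_B$ be their contribution to Eq. (1), and put $\|\nu\|_B=\|\mathbb E[S_\nu\mid\mathbf X_B]\|_2$. By rotation invariance, this conditional expectation depends only on the singular values of $\mathbf X_B$. For disjoint blocks, conditioning on all the $\mathbf X_B$ and on the rest of $\mathbf X$ gives

$$\Big\|\sum_B\nu^B\Big\|^2\le\sum_B\|\nu^B\|_B^2. \tag{7}$$

In this section we write $w_m=r_m^{-\alpha}$ and $\nu=\dot r$. For velocities supported on ranks of order $m_*$ we have the crude bound

$$\|\nu\|^2\le\mathbb ES_\nu^2\le C|\nu|^2/L, \tag{8}$$

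where $|\nu|$ is the Euclidean norm.

### B. Local estimates

Let $\mathbf G$ be a GOE matrix with off-diagonal variance 1 and diagonal variance 2. We identify vectors with diagonal matrices. For diagonal $\mathbf A$ define

$$\mathcal I(\nu)=\frac1{2\sqrt t}\,\big\|\mathbb E[\operatorname{tr}\nu\mathbf G\mid\operatorname{spec}(\mathbf A+\sqrt t\,\mathbf G)]\big\|_2\le\frac{|\nu|}{\sqrt{2t}}.$$

**Lemma 6** (Appendix B). *Let $m_0\asymp m_*$. Let $B$ have at most $L^2$ channels, with $|r_m-m_0|\le L^2$ and $|\nu_m|\le C$. For $\mathbf A=\operatorname{diag}(r_m-m_0)_{m\in B}$ and $t=m_0^2/(\alpha^2n)$,*

$$\|\nu\|_B\le2\mathcal I(\nu)+n^{-1/2+o(1)}.$$

We are free to choose the block, and we thin it so that its density is a semicircle. Let $k\sim L^{7/4}$ be odd and put $R=2k/\pi$. For $|i|\le(k-1)/2$, define $\hat A_i$ by

$$\int_0^{\hat A_i}\sqrt{1-x^2/R^2}\,dx=i .$$

**Lemma 7** (Appendix C). *Let $t\asymp L$, $|A_i-\hat A_i|\le C$ and $j\le k$. Suppose $\sum_i\nu_if(A_i)=0$ for all polynomials $f$ of degree less than $j$. Then, uniformly,*

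$$\mathcal I(\nu)^2\le|\nu|^2\big(e^{-\pi^2tj/k+o(L)}+n^{-2}\big).$$

The path we use is

$$r_m(\theta)=\bar m+\theta(m-\bar m),\qquad0\le\theta\le1 .$$

Its velocity $\nu_m=m-\bar m$ is $d$-periodic and sums to zero on each group. By Eq. (8), the part $\theta<1/n$ has length $o(1)$. From now on $\theta\ge1/n$.

Let $m_0$ be an integer in the grouped range, at least $k$ from its ends. Its block consists of the ranks $m_0+\operatorname{round}(\hat A_i)$, which are distinct because $\hat A_{i+1}-\hat A_i\ge1$. Let $A_i$ be the corresponding values of $r_m-m_0$, so that $|A_i-\hat A_i|\le C$. Put $h=\lfloor k^{2/3}/2\rfloor$. For $|i|\le h+1$ we have $|\hat A_i-i|\le(1+o(1))|i|^3/(6R^2)<1/2$, so the block contains every rank within $h+1$ of $m_0$. Define

$$\chi(x)=\frac{e^{-x^2/2h}}{\sqrt{2\pi h}},\qquad\nu^{m_0}_m=\chi(r_m-m_0)\,\nu_m\,\mathbf 1_{|m-m_0|\le h}.$$

**Lemma 8** (Appendix D). *Fix $\kappa\in(1-2/d,1)$ and let $j=\lfloor(1-\kappa^2)k\rfloor$. The orthogonal projection of $\nu^{m_0}$ onto the vectors $(f(A_i))_i$ with $\deg f<j$ has norm at most $e^{-ch}$.*

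Since $h\asymp L^{7/6}$, this error is smaller than every power of $1/n$.

### C. Collapse of the groups

Let $a>a_d$. Every block has $t\ge a^2L/(8\pi^2)$, and $1-\kappa^2\to4/a_d^2$ as $\kappa\downarrow1-2/d$. For a suitable fixed $\kappa$, the three lemmas therefore give

$$\|\nu^{m_0}\|_B^2\le n^{-1/2-c}.$$

Blocks with distinct centres that agree modulo $2k$ are disjoint. Applying Eq. (7) to each residue class,

$$\Big\|\sum_{m_0}\nu^{m_0}\Big\|\le Ck\sqrt{m_*\,n^{-1/2-c}}=o(1).$$

It remains to treat the two ends of the range. Put $\psi(x)=1-\sum_{m_0}\chi(x-m_0)$. The remaining velocity is $\psi(r_m)\nu_m+O(e^{-ch})$. We have $|\psi|\le C$ and $|\psi'|\le Ch^{-1/2}$. Poisson summation gives $\psi=O(e^{-ch})$ in the range at distance more than $2k$ from its ends, so only $O(k)$ groups matter.

On these groups replace $\psi(r_m)$ by $\psi(\bar m)$. By Eq. (8), the squared cost is $O(k/(hL))=o(1)$. What is left has zero sum on each group, so it is a bounded combination of differences $\mathbf e_i-\mathbf e_l$ of basis vectors within that group.

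Take one group as a block. For a function $f$ of the spectrum, $F(\mathbf A)=\mathbb Ef(\mathbf A+\sqrt t\,\mathbf G)$ is smooth and rotation invariant. Second-order perturbation of the $(i,l)$ entry, followed by Gaussian integration by parts, gives

$$\partial_{A_i}F-\partial_{A_l}F=\frac{A_i-A_l}{2t}\,\mathbb E\big[f\,(G_{il}^2-1)\big].$$

Thus $\mathcal I(\mathbf e_i-\mathbf e_l)\le C/L$. By Lemma 6 and Eq. (7), the end groups contribute a squared seminorm $O(k/L^2)=o(1)$.

All bounds are uniform in $\theta\ge1/n$, so the path has length $o(1)$. This completes the proof of Theorem 1. ∎

This section used no property of the noise or of the channels outside the grouped range. Any fixed number of disjoint ranges can therefore be collapsed one after another.

## VI. The number of levels

Theorem 1 treats fixed $d$. The deep part of the hierarchy needs a separate estimate, proved in Appendix E.

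**Proposition 9.** *For every sufficiently large fixed $M$, the channels of rank at least $Mm_*$ can be moved onto at most $Cm_*/M$ levels at total variation cost $o(1)$. The constant $C$ does not depend on $M$. The other channels and the noise are arbitrary.*

*Proof of Theorem 3.* Put $a_1=0$. The sequence $a_d$ is increasing. Apply Theorem 2, with $d+1$ in place of $d$, to compact subintervals of $(a_d,a_{d+1})$. Almost all channels there have multiplicity at most $d$, so

$$\liminf\frac{K_\epsilon}{m_*}\ge\sum_{d\ge1}\frac{a_{d+1}-a_d}d .$$

Conversely, fix a large $d_0$ and a small $\delta>0$. For $2\le d<d_0$, collapse the ranks between $(a_d+\delta)m_*$ and $a_{d+1}m_*$ into groups of $d$. Then apply Proposition 9 with $M=a_{d_0}$. The total cost is $o(1)$. Letting $\delta\to0$ and then $d_0\to\infty$ shows that the same series bounds $\limsup K_\epsilon/m_*$.

Summation by parts, with $a_{d+1}/d\to0$, evaluates the series:

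$$\sum_{d\ge1}\frac{a_{d+1}-a_d}d=\sum_{d\ge2}\frac{a_d}{d(d-1)}=\sum_{d\ge2}(d-1)^{-3/2}=\zeta(3/2).\qquad∎$$

## VII. Discussion

An asymptotically most economical imitation of the power law has single levels down to rank $2m_*$, doublets down to $3m_*/\sqrt2$, triplets down to $4m_*/\sqrt3$, and so on. No statistic of the data distinguishes it from the null model, which has $\ell$ levels. Agreement with the null model can therefore support only about $\zeta(3/2)m_*$ distinct latent variances.

The results have three limitations. First, they use Gaussian factors. Without rotation invariance, eigenvectors may carry further information. Second, the thresholds involve $\log n$ and we have not estimated the corrections, so the constants should not be read as predictions for a few hundred samples. Third, Eq. (2) fails at fixed signal-to-noise ratio when $\alpha\ge2$. The invisibility half of Theorem 1 and the upper bound in Eq. (3) remain valid there, but we do not claim that they are sharp.

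## Appendix A: Comparison of the two polynomials

We prove Proposition 5. The measure $P\wedge\tilde P$ has mass at least $\epsilon_0$. The triangle inequality in $L^2(P\wedge\tilde P)$ gives, for any statistic $Y$ and numbers $Y_0,Y_1$,

$$\sqrt{\epsilon_0}\,|Y_0-Y_1|\le\|Y-Y_0\|_{L^2(P)}+\|Y-Y_1\|_{L^2(\tilde P)}. \tag{A1}$$

### 1. Truncation

Let $\Lambda(\rho)=\sum_i\log(1+\rho w_i)$, $\xi_+=\sup I$ and $\rho_+=e^{\xi_++6}$. We write $\Lambda$ for $\Lambda(\rho_+)$. Equation (2), and the bound $\log(1+u)\le Cu^{\min(1,1/(2\alpha))}$, give $\Lambda\le n^{1-4\varepsilon}$ for the power law, with some fixed $\varepsilon>0$. Define

$$J=\lfloor n^{1-3\varepsilon}\rfloor,\qquad\hat D(x)=\sum_{j\le J}\hat e_jx^j,\qquad Z=\frac{\hat D}D,\qquad\beta_i=\frac{xw_i}{1+xw_i},\qquad\gamma_i=\frac{\sqrt{xw_i}}{1+xw_i}.$$

Consider any hierarchy with $\Lambda(\rho)\le2n^{1-4\varepsilon}$. Let $|x|,|x'|\le\rho$, with arguments at least $1/n$ from the negative axis. Then $\mathbb EZ(x)=1+O(n^{-10})$ and

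$$\mathbb EZ(x)\overline{Z(x')}=\mathbb E'\prod_i\Big[1+2p\cdot q\,\gamma_i(x)\overline{\gamma_i(x')}+\omega\,\beta_i(x)\overline{\beta_i(x')}\Big]+O(n^{-10}), \tag{A2}$$

where $\mathbb E'$ restricts the integral to $|p|^2+|q|^2\le n^{-\varepsilon}$.

To see this, note that $|D(x)|\ge e^{-CL\Lambda(\rho)}$ and $L\Lambda(\rho)=o(J)$. Truncate the product in Eq. (4) at degree $J$ in each variable. Since $|p\cdot q|^2\le1+\omega$, the truncation is at most $(1+\omega)^Je^{C\Lambda(\rho)}$. Its integral outside the cutoff is therefore at most $e^{-cn^{1-\varepsilon}}$. Inside the cutoff, comparison with radius $2\rho$ bounds the discarded terms by $2^{-J}e^{C\Lambda(\rho)}$. The same comparison treats the mean. Half-integer powers cancel under $q\to-q$.

Put $\Gamma(x,x')=\sum_i(|\beta_i|+|\gamma_i|)(x)\,(|\beta_i|+|\gamma_i|)(x')$. The inequality $|\prod(1+z_i)-1|\le e^{\sum|z_i|}-1$ gives

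$$\big|\mathbb EZ(x)\overline{Z(x')}-1\big|\le C\Gamma/n+O(n^{-10})\qquad\text{if }\Gamma\le cn. \tag{A3}$$

### 2. Coarse control of the competitor

For $x=\rho>0$ we have $\Gamma(x,x)\le C\Lambda(\rho)$. As long as $\tilde\Lambda(\rho)\le\Lambda(\rho)+1$, Eqs. (A1) and (A3) with $Y=\hat D(\rho)$ give $\tilde\Lambda(\rho)=\Lambda(\rho)+o(1)$. By continuity from $\rho=0$, this holds on all of $[0,\rho_+]$. Thus Eq. (A2) applies to both hierarchies.

Taking $\rho=n^{-2}$ shows that $\tilde\xi_i\ge-CL$. Part (ii) also follows, since $\partial_z\log D=\sum_i\beta_i$ and $|\beta_i|\le Cn\min(1,|x|w_i)$ at the points in question.

For $0<y\le1$ define

$$Q(z)=\sum_i|\gamma_i|^2=\sum_i\frac1{4\sinh^2\frac{\xi-\xi_i}2+4\sin^2\frac y2}=-\frac{\operatorname{Im}\partial_z\log D}{\sin y}.$$

Then $\Gamma(x,x)\le C(Q+\Lambda)$. We claim that both hierarchies satisfy

$$Q(\xi+iy)=\pi\varrho(\xi)/y+o(n) \tag{A4}$$

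uniformly for $\xi\le\xi_++4$ and $\delta\Delta\le y\le1$, for every fixed $\delta>0$.

For the power law, channels with $|\xi_i-\xi|>1/L$ contribute $O(L^2\Lambda)$. The remaining sum differs from its integral by $O(y^{-2})=O(n/L)$. That integral is $(1+O(1/L))\pi\varrho/y+O(L\varrho)$. This proves Eq. (A4) for the power law, in fact for $\xi\le\xi_++5$.

For the competitor, fix a small $\delta_1$ and suppose $Q,\tilde Q\le\delta_1n$ at $z$. Both change by a bounded factor on the disc of radius $y/2$ about $z$. Equations (A1) and (A3) give $|\tilde D/D-1|\le1/2$ on that disc. Cauchy's estimate then yields

$$|\tilde Q(z)-Q(z)|\le C/y^2 .$$

Choose $C_1$ so that $Q\le\delta_1n/3$ for $y\ge C_1\Delta$. At $y=1$ we have $\tilde Q\le C\tilde\Lambda=o(n)$. Continuity down vertical lines now gives $\tilde Q=Q+o(n)$ for $y\ge C_1\Delta$.

To reach lower heights, consider the positive harmonic functions

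$$z'\mapsto\frac{\sin(\Delta\operatorname{Im}z')}{n\Delta}\,\tilde Q(\xi+\Delta z').$$

On a fixed disc they are within $o(1)$ of the bounded constants $\pi\varrho(\xi)/(n\Delta)$. By Harnack compactness and unique continuation, the same holds on every compact subset of the upper half-plane. This applies to every sequence of centres $\xi$, and proves Eq. (A4).

At $y=\Delta$, Eq. (A4) shows that each interval of length $\Delta$ to the left of $\xi_++4$ contains $O(L)$ zeros. It also gives

$$\frac\Delta\pi\int_I\tilde Q(\xi+i\Delta)\,d\xi=(b-a+o(1))m_* .$$

We compare this integral with the number of zeros in $I$. Zeros at distance more than 1 from $I$ contribute $O(\Delta\tilde\Lambda)=o(m_*)$. The $O(L/\sqrt\Delta)=o(m_*)$ zeros within $\sqrt\Delta$ of its ends contribute $O(1)$ each. Each of the other $O(m_*)$ zeros contributes $\mathbf 1_I(\tilde\xi_i)+O(\sqrt\Delta)$. This proves part (i).

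### 3. The sharp variance bound

The next two estimates hold for either hierarchy. Let $z$ be within $\Delta/L$ of the segment $I+iy_0\varrho_1/n$. Put $u=|p+q|^2$ and $H=4\sin^2(y/2)$. At $x'=x$, the $i$-th factor in Eq. (A2) is

$$1+|\gamma_i|^2\big[u+\omega(|x|w_i-1)+|p|^2|q|^2\big].$$

Splitting at $|\xi_i-\xi|=1/L$ gives $\sum_i|\gamma_i|^2\big||x|w_i-1\big|\le C(Q/L+L\Lambda)=o(n)$. The modulus of the product is therefore at most

$$e^{o(n)(|p|^2+|q|^2)}\prod_i(1+|\gamma_i|^2u).$$

Regard $Q$ as a function of $H$. By Eq. (A4),

$$\sum_i\log(1+|\gamma_i|^2u)=\int_H^{H+u}Q\,dH'\le2\pi\varrho_1\big(\sqrt{H+u}-\sqrt H\big)+o(n)u .$$

Inside the cutoff the density of $(p,q)$ is at most $CT^2N^2e^{-(1-o(1))(T|p|^2+N|q|^2)}$, and $T|p|^2+N|q|^2\ge nu$. Keep an arbitrarily small fraction of this exponent for integrability. For the rest, use

$$2\pi\varrho_1\big(\sqrt{H+u}-\sqrt H\big)-n'u\le n'\big(\pi\varrho_1/n'-\sqrt H\big)^2$$

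with $n'/n\uparrow1$. The result is

$$\mathbb E|Z|^2\le Vn^{o(1)}. \tag{A5}$$

### 4. Decorrelation and the exceptional cells

Take two such points $z,z'$ with $|\xi-\xi'|\ge L^2\Delta/2$. Split the product in Eq. (A2) at $\xi_i=\xi_++3$.

The channels to the right contribute $O(\Lambda)$ to $\Gamma$ throughout a unit complex neighbourhood of $I$. Their product has an average $\Phi(z,\bar z')=1+o(1)$ that is analytic in both arguments there.

The channels to the left satisfy $|\beta_i|+|\gamma_i|\le C(1+|z-\xi_i|^{-1})$. They lie above $-CL$, with $O(L)$ in each interval of length $\Delta$. They therefore contribute at most $CnL\Delta/|\xi-\xi'|$ to $\Gamma$. Hence

$$\mathbb EZ(z)\overline{Z(z')}=\Phi(z,\bar z')+O\big(L\Delta/|\xi-\xi'|\big).$$

Cauchy's estimate on discs of radius $\Delta/L$ gives, for points on the segment at least $L^2\Delta$ apart,

$$\Delta^2\big|\mathbb E\,\partial Z(z)\,\overline{\partial Z(z')}\big|\le CL^3\Delta/|\xi-\xi'| .$$

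For closer points, Eq. (A5) gives the bound $Vn^{o(1)}$. Consequently, for $M$ points $z_r$ of the segment in distinct cells, and coefficients $|c_r|\le1$,

$$\Big\|\frac1M\sum_rc_r\Delta\,\partial Z(z_r)\Big\|_2^2\le\frac{Vn^{o(1)}}M,\qquad\Big\|\frac1M\sum_rZ(z_r)-1\Big\|_2^2\le o(1)+\frac{Vn^{o(1)}}M. \tag{A6}$$

Suppose that Eq. (5) fails in more than $2n^{1/2-\eta}$ cells. Since Eq. (A6) holds for both hierarchies, we may exchange them. We may thus assume that Eq. (5) fails at $M\ge n^{1/2-\eta}$ points $z_r$, in distinct cells, at which $|\tilde D|\ge|D|$. With $\tilde Z=\hat D/\tilde D$, define

$$Y=\frac1M\sum_r\Big(\frac{D}{\tilde Dg}\,\partial Z\Big)(z_r)=\frac1M\sum_r\Big(\tilde Z+\frac{\partial\tilde Z}g\Big)(z_r).$$

By Eq. (A6), the first expression has squared $L^2(P)$ norm at most $n^{1/2-2\eta+o(1)}/M\to0$. In the same way, the second expression tends to 1 in $L^2(\tilde P)$. This contradicts Eq. (A1). The lower segment follows by complex conjugation, and part (iii) is proved. ∎

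## Appendix B: Reduction of a block to the GOE

We prove Lemma 6. It adapts the density comparison between Wishart and GOE matrices [14] so as to follow the score. Write $\varsigma$ for any quantity bounded by $n^{-1/2+o(1)}$.

Let $\mathbf S_U=\mathbf I+\mathbf G_0/\sqrt T$ and $\mathbf S_V=\mathbf I+\mathbf G_2/\sqrt N$ be the Gram matrices of the $u_m/\sqrt T$ and the $v_m/\sqrt N$ in the block. Put $\boldsymbol\Sigma=\operatorname{diag}\big((r_m/m_0)^{-\alpha}\big)$. Up to a known factor, the nonzero squared singular values of $\mathbf X_B$ are the eigenvalues $\lambda$ of

$$\mathbf S_V^{1/2}\boldsymbol\Sigma^{1/2}\mathbf S_U\boldsymbol\Sigma^{1/2}\mathbf S_V^{1/2}=:\mathbf I-\frac\alpha{m_0}\mathbf A+\frac{\mathbf G_1}{\sqrt T}+\frac{\mathbf G_2}{\sqrt N}. \tag{B1}$$

This equation defines $\mathbf G_1$. Let $P_0$ be the law under which $\mathbf G_1,\mathbf G_2$ are independent GOE matrices. The event $\mathcal E=\{\|\mathbf G_1\|,\|\mathbf G_2\|\le L^2\}$ has probability $1-O(n^{-10})$ under both laws.

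On $\mathcal E$, expansion of Eq. (B1) gives $\mathbf G_0=\mathbf G_1+\varsigma$. At fixed $\mathbf G_2$, the map $\mathbf G_0\mapsto\mathbf G_1$ is affine, with Jacobian $\det(\mathbf S_V\boldsymbol\Sigma)^{(|B|+1)/2}=1+\varsigma$. The density of $\mathbf G_0$ is proportional to

$$\det(\mathbf I+\mathbf G_0/\sqrt T)^{(T-|B|-1)/2}e^{-\sqrt T\operatorname{tr}\mathbf G_0/2}=(1+\varsigma)\,e^{-\operatorname{tr}\mathbf G_0^2/4},$$

and similarly for $\mathbf G_2$. After normalisation, the two densities of $(\mathbf G_1,\mathbf G_2)$ have ratio $1+\varsigma$ on $\mathcal E$. On the same event,

$$S_\nu=S_0+\varsigma,\qquad S_0=-\frac{\alpha\sqrt T}{2m_0}\operatorname{tr}\nu\mathbf G_1 .$$

Under $P_0$, the matrix $\mathbf G=-\sqrt n\,(\mathbf G_1/\sqrt T+\mathbf G_2/\sqrt N)$ is GOE. The matrix in Eq. (B1) equals $\mathbf I-(\alpha/m_0)(\mathbf A+\sqrt t\,\mathbf G)$, and $\mathbb E_0[S_0\mid\mathbf G]=\operatorname{tr}\nu\mathbf G/(2\sqrt t)$.

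Let $f(\lambda)$ satisfy $\mathbb Ef^2\le1$, and put $\Omega=\{\lambda:P_0(\mathcal E\mid\lambda)\ge1/2\}$. The complement of $\mathcal E\cap\Omega$ has probability $O(n^{-10})$ under both laws. Also $\mathbb E_0f^2\mathbf 1_\Omega\le2\mathbb E_0f^2\mathbf 1_{\mathcal E}\le3$. Both scores have fourth moments at most $n^{o(1)}$. Hölder's inequality now gives

$$\mathbb E[fS_\nu]=\mathbb E_0[f\mathbf 1_\Omega S_0]+\varsigma\le\sqrt3\,\mathcal I(\nu)+\varsigma .$$

Taking the supremum over $f$ proves the lemma. ∎

## Appendix C: Loss of information in a semicircular block

We prove Lemma 7, with $|\nu|=1$. Give symmetric matrices the inner product $\frac12\operatorname{tr}\mathbf M\mathbf M'$, so that the GOE law $\mu$ is the standard Gaussian measure. Its Ornstein–Uhlenbeck semigroup is

$$\mathcal P_\tau f(\mathbf M)=\mathbb Ef\big(e^{-\tau}\mathbf M+\sqrt{1-e^{-2\tau}}\,\mathbf G\big).$$

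We apply it to rotation-invariant functions. Put $\mathbf M_0=\pi\mathbf A/\sqrt k$, and define $\tau_*$ by $e^{2\tau_*}-1=\pi^2t/k$. Started from $\mathbf M_0$, the process at time $\tau_*$ is a multiple of $\mathbf A+\sqrt t\,\mathbf G$.

Let $p_\tau$ be the density of its spectrum relative to $\mu$. Let $\dot p_\tau$ be the derivative of $p_\tau$ as $\mathbf M_0$ moves in direction $\nu$. Then

$$\mathcal I(\nu)^2=\frac{\pi^2}k\int\frac{\dot p_{\tau_*}^2}{p_{\tau_*}}\,d\mu,\qquad2j\tau_*=\frac{\pi^2tj}k+o(L). \tag{C1}$$

Let $\rho$ be the distance to the conjugacy orbit of $\mathbf M_0$. We use one published input, eigenvalue rigidity [15]. For every $\delta>0$, with probability tending to one, each $i$-th eigenvalue of $\mathbf G/\sqrt k$ is within $k^{\delta-2/3}\min(i,k+1-i)^{-1/3}$ of its semicircle quantile. With $\rho_0=k^{1/20}$ this gives $\mu(\rho\le\rho_0)\ge1/2$. Gaussian concentration then gives $\int\rho\,d\mu\le C\rho_0$. Note that $\rho_0^2/\tau_*=o(L)$.

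### 1. Heat kernel bounds

The following bounds are uniform for $\tau/\tau_*$ in compact subsets of $(0,\infty)$.

For $q>1$, Hölder's inequality for two Gaussian laws gives Wang's Harnack inequality [16],

$$|\mathcal P_\tau f(\mathbf M_0)|^q\le e^{C_q\rho(\mathbf M)^2/\tau}\,\mathcal P_\tau|f|^q(\mathbf M).$$

Integrate over $\{\rho\le\rho_0\}$. By duality, every fixed moment of $p_\tau$ under $\mu$ is at most $e^{o(L)}$. The ratio $\dot p_\tau/p_\tau$ is a conditional expectation of a Gaussian of variance $O(1/\tau)$. Its fixed moments under $p_\tau\mu$ obey the same bound.

Since $\mathcal P_\tau\rho$ is invariant and 1-Lipschitz, $\mathcal P_\tau\rho(\mathbf M_0)\le2\int\rho\,d\mu\le C\rho_0$. For $r^2\le50L\tau_*$, Gaussian concentration gives

$$\int_{\rho\ge r}p_\tau\,d\mu\le e^{-r^2/4\tau+o(L)}. \tag{C2}$$

Apply Hölder's inequality under $p_\tau\mu$ to $p_\tau(\dot p_\tau/p_\tau)^2\mathbf 1_{\rho\ge r}$, with the exponent of the indicator arbitrarily close to one. This gives

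$$\int_{\rho\ge r}\dot p_\tau^2\,d\mu\le e^{-r^2/4\tau+o(L)}. \tag{C3}$$

We also have the pointwise lower bound

$$p_\tau\ge e^{-\rho^2/4\tau}. \tag{C4}$$

Indeed, by reversibility and Cauchy–Schwarz, $p_\tau(\mathbf M)$ is at least the squared Hellinger affinity of the spectral laws at time $\tau/2$ started from $\mathbf M_0$ and $\mathbf M$. Passing to spectra can only increase affinity. For the closest points of the two orbits, the matrix laws have affinity $\exp[-\rho^2/(8(e^\tau-1))]$.

### 2. Combining the two decay rates

An invariant polynomial of degree at most $j$ is a polynomial in $\operatorname{tr}\mathbf M,\dots,\operatorname{tr}\mathbf M^j$. By hypothesis, its derivative at $\mathbf M_0$ in direction $\nu$ vanishes. The semigroup preserves this class, so $\dot p_\tau$ has no Hermite components of degree at most $j$.

This gives decay at rate $j$, and we need that decay multiplied by the factor in Eq. (C3). We obtain the product by a Phragmén–Lindelöf argument in the manner of Coulhon and Sikora [17].

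Let $f$ be invariant, supported on $\{\rho\ge r\}$, with $\|f\|_{L^2(\mu)}=1$. Put $J=j\tau_*$ and $E=r^2/(8\tau_*)$, both of which are $O(L)$. Define

$$F(z)=e^{Jz+E/z}\int f\,\dot p_{\tau_*z}\,d\mu .$$

Fix small $z_0,z_1>0$. The identity $\dot p_{\tau_*z}=\mathcal P_{\tau_*(z-z_0)}\dot p_{\tau_*z_0}$ extends $F$ to a bounded analytic function on $\operatorname{Re}z>z_0$, continuous up to the boundary. By Eq. (C3),

$$\log|F(z_0+iy)|\le Jz_0+\frac{Ez_0}{z_0^2+y^2}+o(L),$$

while $\log|F|\le J(z_0+z_1)+o(L)$ on the real segment $[z_0,z_0+z_1]$.

The map $z\mapsto\sqrt{(z-z_0)^2-z_1^2}$ takes the half-plane slit along this segment onto the right half-plane. It shows that harmonic measure from $z=1$ has density at most $|y|/\sqrt{y^2+z_1^2}$ on the vertical boundary. Therefore

$$\log|F(1)|\le J(z_0+z_1)+E\int_{\mathbb R}\frac{z_0}{z_0^2+y^2}\,\frac{|y|\,dy}{\sqrt{y^2+z_1^2}}+o(L).$$

The integral tends to zero as $z_0\to0$. Letting $z_1\to0$ afterwards gives $\log|F(1)|\le o(L)$. Taking the supremum over $f$,

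$$\int_{\rho\ge r}\dot p_{\tau_*}^2\,d\mu\le e^{-2j\tau_*-r^2/4\tau_*+o(L)}.$$

Divide $\{\rho^2/4\tau_*<10L\}$ into unit shells of $\rho^2/4\tau_*$. By Eq. (C4), each shell contributes at most $e^{-2j\tau_*+o(L)}$ to the integral in Eq. (C1). By Eq. (C2) and Cauchy–Schwarz, the exterior contributes at most $n^{-5+o(1)}$. ∎

## Appendix D: Periodic velocities and polynomials

We prove Lemma 8. By duality it suffices to show that

$$\Big|\sum_{|i|\le h}\chi(A_i)\,\nu_{m_0+i}\,f(A_i)\Big|\le e^{-ch} \tag{D1}$$

whenever $\deg f<j$ and $|f(A_i)|\le1$ at all $k$ nodes.

We first bound the growth of $f$. Put $R'=R\sqrt{1-j/k}$. The densities $\sqrt{R^2-x^2}/R$ and $\sqrt{R'^2-x^2}/R$ have masses $k$ and $k-j$, and their difference $m(x)$ is nonnegative. Let $U(z)=\int\log|z-x|\,m(x)\,dx$. It is the real part of a primitive of

$$\frac\pi R\Big(\sqrt{z^2-R'^2}-\sqrt{z^2-R^2}\Big).$$

Thus $U$ equals a constant $U_0$ on $[-R',R']$ and is at least $U_0$ on the real line. As it increases with $|\operatorname{Im}z|$, it is at least $U_0$ everywhere. For $|z|\le4h=o(k)$, the same formula gives

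$$U(z)-U_0\le\big(\pi(1-\kappa)+o(1)\big)|\operatorname{Im}z| .$$

Let $\Pi_1(z)=\prod_i(z-A_i)$. Let $\Pi_2$ be monic, with zeros at the $k-j$ midpoint quantiles of the smaller semicircle. Both sets of zeros have bounded discrepancy from their densities. Integration by parts gives

$$\log|\Pi_1/\Pi_2|=U+O(\log k)\qquad(|\operatorname{Im}z|\ge1,\ |z|\le2k).$$

The nodes are at least $1/n$ apart, and each unit interval contains boundedly many. Comparing with the point one unit above $A_i$, we obtain $|\Pi_2(A_i)/\Pi_1'(A_i)|\le n^Ce^{-U_0}$. Since $\deg(f\Pi_2)<k$,

$$f(z)=\frac{\Pi_1(z)}{\Pi_2(z)}\sum_i\frac{f(A_i)\,\Pi_2(A_i)}{\Pi_1'(A_i)\,(z-A_i)} .$$

It follows that

$$|f(z)|\le n^Ce^{(\pi(1-\kappa)+o(1))|\operatorname{Im}z|}\qquad(|z|\le3h). \tag{D2}$$

For $|\operatorname{Im}z|\ge1$ this is immediate. For $|\operatorname{Im}z|<1$, first take $\operatorname{Re}z$ at least $1/4$ from the zeros of $\Pi_2$, which are at least one unit apart. Comparison with height one gives the bound there, and the maximum principle gives it in between.

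Now sum over one period to define

$$\Psi(z)=\frac\pi d\sum_{i=1}^d\nu_{m_0+i}\cot\frac{\pi(z-A_i)}d .$$

Its residue at $A_i$ is $\nu_{m_0+i}$ for $|i|\le h+1$. The coefficients sum to zero, so $|\Psi(z)|\le Ce^{-2\pi|\operatorname{Im}z|/d}$ for $|\operatorname{Im}z|\ge1$.

Choose $\delta\in(0,1/2)$ with $2\delta<2\pi/d-\pi(1-\kappa)$. The sum in Eq. (D1) is $(2\pi i)^{-1}\oint\chi f\Psi$ around a rectangle with horizontal sides at $\pm\delta h$. Its vertical sides pass midway between $A_{\pm h}$ and $A_{\pm(h+1)}$. By Eq. (D2), the integrand is at most $n^Ce^{-\delta^2h}$ on the horizontal sides and $n^Ce^{-h/4}$ on the vertical sides. Since $h/L\to\infty$, Eq. (D1) follows. ∎

## Appendix E: Compression of the deep channels

### 1. A tilted orthogonal average

The following estimate uses the Schwinger–Dyson recursion of Collins, Guionnet and Maurel-Segala [18], with weights chosen to reach degrees proportional to the dimension.

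**Lemma 10.** *Let $\mathbf A,\mathbf D$ be real diagonal $k\times k$ matrices with $\|\mathbf A\|\le1$. Let $\mathbf M$ range over an orthogonal conjugacy orbit of symmetric matrices of norm at most one, with density proportional to $e^{\varepsilon k\operatorname{tr}\mathbf A\mathbf M}$. Suppose $|\varepsilon|\le10^{-4}$, $2\le j\le10^{-4}k$, and $\operatorname{tr}\mathbf D\mathbf A^p=0$ for $0\le p<j$. Then*

$$|\mathbb E\operatorname{tr}\mathbf D\mathbf M|\le20\cdot2^{-j}\operatorname{tr}|\mathbf D| .$$

*Proof.* Normalise $\operatorname{tr}|\mathbf D|=1$. Consider terms

$$\mathbb E[\operatorname{tr}(\mathbf YW)\,\Pi],\qquad\mathbf Y=\mathbf D\mathbf A^p,\qquad\Pi=\prod_r\tfrac1k\operatorname{tr}K_r,$$

where $W$ and the nonempty $K_r$ are words in $\mathbf A,\mathbf M$. Leading letters $\mathbf A$ of $W$ are always absorbed into $\mathbf Y$. A term has total length $l=p+|W|+\sum_r|K_r|$, and we give it the weight

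$$2^{l-j}\,10^{|W|}\prod_r\Big(1+\frac{10^{|K_r|}}{10j}\Big).$$

We show that each term is bounded by its weight. Every term has modulus at most one, which settles $l\ge j$. If $l<j$ and $W$ is empty, the term vanishes.

Otherwise $W$ begins with $\mathbf M$. Integrate $(W\mathbf Y)_{ba}\Pi$ by parts along the rotation generated by $\mathbf e_a\mathbf e_b^\top-\mathbf e_b\mathbf e_a^\top$, and sum over $a,b$. The result is

$$\begin{aligned}(k-1)\,\mathbb E[\operatorname{tr}(\mathbf YW)\Pi]={}&\sum_{W=W'W'',\ W'\ne\emptyset}s\,\mathbb E\Big[\big(\operatorname{tr}(\mathbf YW'^\top W'')-\operatorname{tr}W'\operatorname{tr}(\mathbf YW'')\big)\Pi\Big]\\&+2\varepsilon k\,\mathbb E\big[\operatorname{tr}(\mathbf Y[\mathbf A,\mathbf M]W)\,\Pi\big]\\&+\frac1k\sum_r\sum_{K_r=K'K''}s\,\mathbb E\Big[\operatorname{tr}\big(\mathbf Y((K''K')^\top-K''K')W\big)\,\Pi_{\setminus r}\Big].\end{aligned}$$

For each cut, $s$ is the indicator that the second part begins with $\mathbf M$, minus the indicator that the first part ends with $\mathbf M$. The product $\Pi_{\setminus r}$ omits the $r$-th trace.

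Divide by $k-1$, and add the weights on the right, multiplied by the moduli of their coefficients. Relative to the original weight, the four kinds of term contribute at most

$$\frac{2j}k,\qquad2\sum_{i=1}^j\Big(10^{-i}+\frac1{10j}\Big),\qquad3200|\varepsilon|,\qquad\frac{80j^2}{k^2}.$$

Their sum is less than $0.8$. Let $\Theta$ be the largest ratio of modulus to weight among the finitely many terms with $l<j$. Then $\Theta\le0.8\max(\Theta,1)$, so $\Theta\le1$. The term $\mathbb E\operatorname{tr}\mathbf D\mathbf M$ has weight $20\cdot2^{-j}$. ∎

### 2. Proof of Proposition 9

Fix a small $c_1>0$ and put $j=\lceil10L\rceil$. Divide the ranks beyond $Mm_*$ into consecutive windows. A window starting at $m$ has size $k=\lceil c_1m^2/T\rceil$, and the last incomplete window is joined to its predecessor. There are at most $CT/(Mm_*)$ windows. For large $M$, each has $k\ge10^4j$.

In one window write $w_i^{-1}=m^\alpha(1+\delta A_i)$, with $A_i\in[0,1]$ and $\delta\le Ck/m$. For small $c_1$ we have $k\le T$ and $\delta\sqrt{T/k}\le10^{-5}$.

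Suppose the $A_i$ take more than $j$ distinct values in $(0,1)$. Select $j+1$ of them, $y_0<\dots<y_j$, with multiplicities $n_r$, and move them by

$$\dot y_r=\frac1{n_r\prod_{s\ne r}(y_r-y_s)} .$$

The divided-difference identity gives $\operatorname{tr}\dot{\mathbf A}\mathbf A^p=0$ for $p<j$. Each selected value moves monotonically, with speed at least $1/k$. In finite time two values meet or one reaches an endpoint, and the number of interior values falls. After at most $k$ such stages there are at most $j+2$ levels. The whole path satisfies $\int\operatorname{tr}|\dot{\mathbf A}|\le k^2$.

To bound its cost, let $\mathbf U$ have the vectors $u_i$ of the window as columns, and put

$$\mathbf Z=(\mathbf I+\delta\mathbf A)^{-1/2}\,\mathbf U^\top\mathbf U\,(\mathbf I+\delta\mathbf A)^{-1/2}.$$

The score is the centred version of $-\frac\delta2\operatorname{tr}\dot{\mathbf A}(\mathbf Z-T\mathbf I)$. Given $\mathbf U$, the law of the singular values of the block depends only on the spectrum of $\mathbf Z$. Hence $\|\nu\|\le\|\mathbb E[S_\nu\mid\operatorname{spec}\mathbf Z]\|_2$.

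With probability at least $1-2e^{-k/2}$, all singular values of $\mathbf U$ are within $2\sqrt k$ of $\sqrt T$ [19]. In that case $\mathbf M=(\mathbf Z-T\mathbf I)/(9\sqrt{kT})$ has norm at most one. Given any spectrum with $\|\mathbf M\|\le1$, the Wishart density shows that $\mathbf M$ has the law in Lemma 10, with $\varepsilon=-\frac92\delta\sqrt{T/k}$. Applying the lemma to these spectra, and Hölder's inequality to the others,

$$\|\nu\|\le Cn\,\big(2^{-j}+e^{-k/8}\big)\operatorname{tr}|\dot{\mathbf A}| .$$

The total cost of all windows is $O(n^42^{-j})=o(1)$. Since $m_*^2\asymp nL$, the number of levels is at most $C(j+2)T/(Mm_*)\le Cm_*/M$. ∎

## References

[1] P. Fleig, *Spectral theory of large data with power-law latent features*, arXiv:2610.39013.

[2] C. Qin and L. J. Colwell, *Power law tails in phylogenetic systems*, Proc. Natl. Acad. Sci. USA **115**, 690 (2018).

[3] P. J. Forrester, *Some exact correlations in the Dyson Brownian motion model for transitions to the CUE*, arXiv:chao-dyn/9603010.

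[4] K. Johansson, *Determinantal processes with number variance saturation*, Commun. Math. Phys. **252**, 111 (2004).

[5] W. Kong and G. Valiant, *Spectrum estimation from samples*, Ann. Statist. **45**, 2218 (2017).

[6] M. Fanizza, R. O'Donnell and C. Wadhwa, *Spectrum estimation is almost as hard as tomography*, arXiv:2607.29680.

[7] A. Bakshi, A. V. Singh and X. Tan, *Optimal spectrum estimation*, arXiv:2609.30171.

[8] A. W. Marcus, D. A. Spielman and N. Srivastava, *Finite free convolutions of polynomials*, Probab. Theory Relat. Fields **182**, 807 (2022).

[9] G. Akemann, F. Götze and T. Neuschel, *Characteristic polynomials of products of Wigner matrices: finite-N results and Lyapunov universality*, arXiv:2006.15180.

[10] M. Drton, H. Massam and I. Olkin, *Moments of minors of Wishart matrices*, Ann. Statist. **36**, 2261 (2008).

[11] N. Gilliers and A. Pettenello, *Second moments associated with finite free multiplicative convolution*, arXiv:2608.24352.

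[12] P. J. Forrester, *Dualities in random matrix theory*, arXiv:2501.07144.

[13] H. L. Montgomery, *The pair correlation of zeros of the zeta function*, Proc. Sympos. Pure Math. **24**, 181 (1973).

[14] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz, *Testing for high-dimensional geometry in random graphs*, Random Struct. Algorithms **49**, 503 (2016).

[15] L. Erdős, H.-T. Yau and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math. **229**, 1435 (2012).

[16] F.-Y. Wang, *Logarithmic Sobolev inequalities on noncompact Riemannian manifolds*, Probab. Theory Relat. Fields **109**, 417 (1997).

[17] T. Coulhon and A. Sikora, *Gaussian heat kernel upper bounds via the Phragmén–Lindelöf theorem*, Proc. London Math. Soc. **96**, 507 (2008).

[18] B. Collins, A. Guionnet and E. Maurel-Segala, *Asymptotics of unitary and orthogonal matrix integrals*, Adv. Math. **222**, 172 (2009).

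[19] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I (North-Holland, 2001), p. 317.
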